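# The Shape of Attainable Channel Regions for Parallel Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper asks which sets can be the attainable channel region of a sequence of binary codes under maximum-likelihood (ML) decoding over parallel channels. As a function of the signal-to-noise ratios of parallel Gaussian channels, the region is always convex. When the channel mapper is designed with the code, every nonempty closed convex increasing subset of the capacity region is attained by linear codes. As a function of the assignment probabilities of a random mapper, the region can be arbitrary. For two binary-input symmetric channels, neither more capable than the other, every nonempty closed subset of the capacity region is attained by possibly nonlinear codes. Linear codes suffice if the two Gallager functions cross transversally in $(0,1)$, and also for suitable families of any number of channels. In particular, linear codes can achieve the capacity of two channels of equal capacity and still have linear equivocation over their parallel combination.**

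## I. INTRODUCTION

When the bits of a codeword are spread over several channels, the noise threshold of a code is replaced by a region of channel parameters. Liu, Spasojevic and Soljanin [2] and Sason and Goldenberg [1] derived inner bounds on this *attainable channel region* from Gallager-type bounds. They use a mapper which sends each bit to channel $j$ with probability $\alpha_j$. The capacity limit gives an outer bound.

We consider the shape of the region itself. If a code is reliable at two operating points, must it be reliable between them? In particular, must a code which is reliable over each of two channels be reliable when its bits are split between them? Capacity and the Bhattacharyya constant are both linear in $\alpha$, which suggests a positive answer.

The closest earlier question is a conjecture of Sanaei, Ramezani and Ardakani [3]. It states that a low-density parity-check code which converges under belief propagation on two channels of equal capacity also converges on their mixtures. Mutual information is concave in the signal-to-noise ratios (SNRs) of parallel Gaussian channels [4], and Kireeva and Mourrat [6] showed that a related concavity fails for non-Gaussian channels. Convexity of error rates in a single SNR is studied in [5]. Hassani, Kudekar, Mondelli and Urbanke [7] recently gave a sharp comparison between a symmetric channel and an erasure channel for all linear codes. To our knowledge, the possible shapes of attainable regions have not been determined before.

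The answer depends on which parameters vary. In the SNRs, the region is convex, and for a designed mapper this is the only constraint besides monotonicity and capacity (Theorem 1). In the assignment probabilities, we characterize the convex sets on which general codes have arbitrary behavior (Theorem 2), and give two sufficient conditions for linear codes (Theorems 3 and 4). For example, some sequence of rate one-third linear codes is reliable over an erasure channel and over a binary symmetric channel, and fails on every proper mixture of the two. These results concern ML decoding and do not settle the conjecture in [3].

Section II gives the model and a code construction. Sections III and IV treat the SNRs and the assignment probabilities, respectively. Section V contains applications.

## II. PRELIMINARIES

### A. System Model

Logarithms are natural, $h$ is the binary entropy function, and $h_2=h/\ln 2$. There are $J$ independent memoryless binary-input output-symmetric (MBIOS) channels, with transition laws $p(y|x;j)$ and capacities $C_j$. A code is a list of $M$ equiprobable binary words of length $n$. Its ML block error probability is $P_{\rm e}$. For the message $U$ and the output $Y$, Jensen's inequality gives

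$$P_{\rm e}\le-\ln(1-P_{\rm e})\le H(U|Y).\tag{1}$$

The channel assignment is independent of the message and known to the receiver. A *random mapper* assigns the bits independently according to a probability vector $\alpha$. The result is one MBIOS channel $W_\alpha$ with output $(j,y)$. A *designed mapper* is deterministic, is chosen with the code, and assigns $\alpha_jn+O(1)$ positions to channel $j$.

We vary a parameter $\theta$ in one of two settings.

- **Setting S.** The channels are $Y=\sqrt{s_j}(-1)^x+Z$ with $Z$ standard Gaussian. The vector $\alpha$ is fixed and positive, and $\theta=s\in[0,\infty)^J$.
- **Setting A.** The channels are fixed, the mapper is random, and $\theta=\alpha$ ranges over the probability simplex.

A sequence of codes has rate $R>0$ if its lengths tend to infinity and its rates tend to $R$. As in [1], its *attainable region* is the closure of the set of $\theta$ at which $P_{\rm e}\to0$. With $C(\theta)\triangleq\sum_j\alpha_jC_j$, this region lies in the *capacity region*
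$$\mathcal C_R\triangleq\{\theta:C(\theta)\ge R\}.$$

### B. From Equivocations to Attainable Regions

In this subsection the mapper in Setting S is designed. A *component* is a probability law $P$ on binary words of some length. In Setting S it includes an assignment of its positions to channels. Let $I_P(\theta)$ be the mutual information between its input and output; this is bounded and continuous in $\theta$.

Let $\mathcal F$ be the cone of functions
$$c-\sum_iw_iI_{P_i}(\theta),\qquad c\in\mathbb R,\quad w_i\ge0,$$
where the sum is finite. Let $\mathcal F_{\rm lin}$ be the subcone in which each $P_i$ is uniform on a linear code. The average equivocation of a finite ensemble belongs to $\mathcal F$, and to $\mathcal F_{\rm lin}$ if the encoders are linear.

The following construction concatenates a component with a random code, and then raises the rate by adding random cosets. The same steps, together with a diagonal argument, are used with a repetition component in [7, Section 3.2].

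*Lemma 1:* Let $f_1,\dots,f_L\in\mathcal F$. Let $K\neq\emptyset$ and $K'$ be compact, with $\max_lf_l<0$ on $K$ and $\max_lf_l>0$ on $K'$. Let $0<R_0\le R<\min_KC$. There are $a,b>0$ and codes of all large lengths $n$ and rate $R+O(1/n)$ such that

$$P_{\rm e}\le e^{-an}\ \text{ on }K,\qquad 1-P_{\rm e}\le e^{-bn}\ \text{ on }K'.$$

The constant $b$ may depend on $R_0$, but not on $R$. If all $f_l\in\mathcal F_{\rm lin}$, the codes can be linear.

*Proof:* Perturb the weights to rationals, clear denominators, and take products of components. We may then assume that $f_l=r_l-I_{P_l}$, where $P_l$ has length $n_l$. Discard any $f_l$ with $r_l\le0$, since it is never positive. Choose $\xi>0$ with $\xi\sum r_l<R_0$ and $\xi\sum n_l<1$. In Setting S require also $\xi\sum n_l<\min_j\alpha_j$. Put $N=\lfloor\xi n\rfloor$.

Independently for each $l$, draw a code $D_l$ with $2^{\lfloor Nr_l/\ln2\rfloor}$ pairwise independent words of law $P_l^{\otimes N}$. In the linear case use a uniformly random affine map into the support of this law. Place the $D_l$ in disjoint positions and fill the other positions with zeros. In Setting S, assign those other positions so as to meet the fractions $\alpha_j$. Finally add a word $z_v$, where $v\mapsto z_v$ is an independent uniformly random affine map into $\{0,1\}^n$. The number of bits in $v$ is chosen to give total rate $R+O(1/n)$.

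We use the standard threshold bounds [12]. For $M$ pairwise independent words with a common law, let $T$ be the information density of the transmitted word. Then for every $\tau$,

$$\mathbb EP_{\rm e}\le\Pr[T\le\ln M+\tau]+e^{-\tau},\qquad \mathbb E(1-P_{\rm e})\le\Pr[T>\ln M-\tau]+e^{-\tau}.\tag{2}$$

In our applications $T$ is a sum of independent terms $\imath$ which are bounded above by a constant and satisfy $\mathbb Ee^{-\imath}\le1$. Its deviations of order $n$ therefore have exponentially small probability, uniformly in $\theta$.

On $K$, first find $v$ by a threshold test. The transmitted word is uniform, and each word with another index $v'$ is uniform and independent of it. The first bound in (2) thus applies to errors in $v$, with $\mathbb ET=nC(\theta)+O(1)$. Next remove $z_v$ by channel symmetry and decode each $D_l$, using $r_l<I_{P_l}(\theta)$. The average error probability is exponentially small, uniformly on $K$.

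On $K'$, choose $l$ maximizing $f_l(\theta)$, and reveal $v$ and all the other blocks. By the second bound in (2), the average success probability is exponentially small, uniformly on $K'$ and in $R$.

By a total variation bound, a change of $\theta$ changes $P_{\rm e}$ by at most $n\|\alpha-\alpha'\|_1$ in Setting A, and by at most $n\|s-s'\|_\infty^{1/2}$ in Setting S. Cover each of $K$ and $K'$ by a net of mesh $e^{-cn}$ and size $O(e^{Jcn})$, with $c$ small relative to the corresponding exponent. By Markov's inequality, both claims hold for the random code with probability tending to one.

In the linear case the encoder is affine, and removing its shift does not change $P_{\rm e}$. It is injective because $P_{\rm e}<1/2$ on $K$. ∎

*Proposition 1:* Let $f_1,f_2,\ldots\in\mathcal F$ and $R>0$. Suppose that
$$G=\{\theta\in\mathcal C_R:f_l(\theta)\le0\text{ for all }l\}$$
is nonempty. Some sequence of codes of rate $R$ has $P_{\rm e}\to0$ on $G$ and $P_{\rm e}\to1$ outside $G$. If all $f_l\in\mathcal F_{\rm lin}$, the codes can be linear.

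*Proof:* For large $k$, apply Lemma 1 to the functions $f_l-1/k$, $l\le k$, at rate $R(1-1/k)$, with
$$K=G\cap\{\|\theta\|\le k\},\qquad K'=\{\|\theta\|\le k,\ \max_{l\le k}f_l\ge2/k\}.$$
Take a length exceeding $k$ at which both bounds are below $1/k$. Each point of $G$ eventually lies in $K$, and each point with some $f_l>0$ eventually lies in $K'$. The strong converse covers the points outside $\mathcal C_R$. ∎

## III. ATTAINABLE REGIONS IN THE SIGNAL-TO-NOISE RATIOS

A set of SNR vectors is *increasing* if it is closed under increasing any coordinate.

*Theorem 1 [Attainable Regions for Parallel Gaussian Channels]:* Consider Setting S.

- For a random or a designed mapper, the attainable region of any sequence of binary codes or ensembles of rate $R$ is a closed, convex, increasing subset of $\mathcal C_R$.
- Conversely, let $G$ be a nonempty closed, convex, increasing subset of $\mathcal C_R$. Some sequence of binary linear codes of rate $R$, with a designed mapper, has $P_{\rm e}\to0$ on $G$ and $P_{\rm e}\to1$ outside $G$.

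We use two known facts, in which $Z$ is a standard Gaussian vector.

1) For a finitely supported random vector $X$ independent of $Z$, the function $I(X;\mathrm{diag}(\sqrt t)X+Z)$ is concave in $t\in[0,\infty)^n$ [4].

2) For a closed set $K$,
$$\mathbb E\,\mathrm{dist}(Z,K)^2\le-2\ln\Pr[Z\in K].$$
This is Talagrand's transportation inequality [10], applied to $Z$ conditioned on $K$.

The first fact alone does not suffice, because $P_{\rm e}\to0$ only gives an equivocation of $o(n)$. The next lemma removes the dependence on $n$.

*Lemma 2:* For any binary code or ensemble, either mapper, $\lambda\in[0,1]$, $\eta>0$ and $\delta\in(0,1)$,

$$P_{\rm e}\big((1+\eta)^2(\lambda s+(1-\lambda)s')\big)\le\frac{2\big(P_{\rm e}(s)+P_{\rm e}(s')\big)}{\delta^2}+\Big(1+\frac1\eta\Big)\ln\frac1{1-\delta}.\tag{3}$$

*Proof:* Let $\pi$ denote the realization of the mapper and the code. Given $\pi$, let $x_m\in\mathbb R^n$ be the noiseless received vector of message $m$ at $s$, and let $Q_s(m|y)$ be the posterior. Then

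$$1-\mathbb EQ_s(U|Y)=1-\mathbb E\sum_mQ_s(m|Y)^2\le1-(1-P_{\rm e}(s))^2\le2P_{\rm e}(s).$$

Put $K_m=\{z:Q_s(m|x_m+z)\ge1-\delta\}$. Call $(\pi,m)$ *good at $s$* if $\Pr[Z\in K_m]\ge1-\delta$. By Markov's inequality, $(\pi,U)$ fails to be good with probability at most $2P_{\rm e}(s)/\delta^2$.

All the $x_m$ have the same norm. Hence, with $d_{m'}=x_m-x_{m'}$,
$$-\ln Q_s(m|y)=\ln\sum_{m'}e^{-\langle y,d_{m'}\rangle},\qquad\langle x_m,d_{m'}\rangle=\tfrac12\|d_{m'}\|^2.$$
Write $z=z_0+v$, where $z_0$ is a nearest point of $K_m$. For every $m'$,
$$\langle\eta x_m+v,d_{m'}\rangle\ge\tfrac\eta2\|d_{m'}\|^2-\|v\|\,\|d_{m'}\|\ge-\frac{\|v\|^2}{2\eta}.$$
It follows that

$$-\ln Q_s\big(m\,|\,(1+\eta)x_m+z\big)\le\ln\frac1{1-\delta}+\frac{\mathrm{dist}(z,K_m)^2}{2\eta}.\tag{4}$$

Fix $\pi$, and let $U'$ be uniform on the messages which are good at both $s$ and $s'$, if there are any. At SNR $(1+\eta)^2s$, Gibbs' inequality gives $H(U'|Y)\le\mathbb E[-\ln Q_s(U'|Y)]$. By (4) and the second fact, this is at most the last term of (3). The same bound holds at $(1+\eta)^2s'$. By the first fact it holds between these two points.

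Now decode only among these messages and apply (1). This gives (3). ∎

*Proof of Theorem 1:* Suppose that $P_{\rm e}\to0$ at $s$ and $s'$. In (3), let $n\to\infty$ and then $\delta\to0$. We obtain $P_{\rm e}\to0$ at $(1+\eta)^2(\lambda s+(1-\lambda)s')$ for every $\eta>0$. The attainable region is therefore convex. It is increasing by channel degradation.

For the converse, let $b_a=\inf_{s\in G}\langle a,s\rangle$ for nonzero $a\in\mathbb Z_{\ge0}^J$. A point of $[0,\infty)^J\setminus G$ is strictly separated from $G$ by a hyperplane. Its normal is nonnegative, because $G$ is increasing. Enlarging the normal slightly to a rational vector preserves the separation. Thus
$$G=\bigcap_a\{s\in[0,\infty)^J:\langle a,s\rangle\ge b_a\}.$$

The repetition code with $a_j$ positions on channel $j$ has mutual information $c(\langle a,s\rangle)$, where $c$ is the binary-input Gaussian capacity. Since $c$ is strictly increasing, Proposition 1 applies to the functions $c(b_a)-c(\langle a,s\rangle)\in\mathcal F_{\rm lin}$ and gives the claim. ∎

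## IV. ATTAINABLE REGIONS IN THE ASSIGNMENT PROBABILITIES

Throughout this section we work in Setting A. The set $S$ is a compact convex subset of the simplex with more than one point.

### A. Free Sets

We call $S$ *free* if the following two statements hold. It is *free for linear codes* if they hold with linear codes.

1) For every $R>0$ and every nonempty closed $F\subseteq S\cap\mathcal C_R$, the attainable region of some sequence of rate $R$ meets $S$ exactly in $F$. Moreover, $P_{\rm e}\to0$ on $F$ and $P_{\rm e}\to1$ on $S\setminus F$.

2) For all disjoint nonempty closed $A,B\subseteq S$, the number $R_A=\min_AC$ is positive, and there is $b>0$ with the following property. For each $R\in[R_A/2,R_A)$, some sequence of rate $R$ has exponentially small $P_{\rm e}$ on $A$, and $1-P_{\rm e}\le e^{-bn}$ on $B$.

The first statement says that capacity is the only constraint on the region within $S$. The second says that the failures can be severe: by (1), the equivocation on $B$ is at least $bn$.

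*Lemma 3:* Suppose that for every $\alpha^0\in S$ and every nonempty closed $A\subseteq S\setminus\{\alpha^0\}$, some $f\in\mathcal F$ satisfies

$$f(\alpha^0)>\max_Af.\tag{5}$$

Then $S$ is free. If $f$ can always be chosen in $\mathcal F_{\rm lin}$, then $S$ is free for linear codes.

*Proof:* A point of zero capacity maximizes every $f\in\mathcal F$, so (5) implies $C>0$ on $S$. Add a constant to $f$ so that $f<0$ on $A$ and $f(\alpha^0)>0$. The sets $\{f>0\}$ are open.

Taking $A=F$, countably many of these sets cover $S\setminus F$, and Proposition 1 gives the first statement. In the second statement finitely many of them cover $B$, and Lemma 1 applies. ∎

### B. A Necessary and Sufficient Condition for General Codes

Let $I(p,\alpha)=\sum_j\alpha_jI_j(p)$ be the mutual information of $W_\alpha$ with a Bernoulli$(p)$ input. Following [8], $W_\alpha$ is *more capable* than $W_\beta$ if $I(p,\alpha)\ge I(p,\beta)$ for all $p$.

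*Theorem 2 [Free Sets for General Codes]:* The set $S$ is free if and only if there are no distinct $\alpha,\beta\in S$ with $W_\alpha$ more capable than $W_\beta$. In particular, for $J=2$ the whole simplex is free if and only if neither channel is more capable than the other.

*Proof:* Suppose that $W_\alpha$ is more capable than $W_\beta$. We use the usual tensorization argument. In the identity
$$I(X^n;Y^n)=I(X^n;Y_{\sim i})+I(X_i;Y_i|Y_{\sim i}),$$
where $Y_{\sim i}$ omits $Y_i$, replacing channel $i$ by a more capable one cannot decrease the right side. Every code therefore has no larger equivocation at $\alpha$ than at $\beta$. By Fano's inequality and (1), exponentially small error at $\beta$ forces $P_{\rm e}\to0$ at $\alpha$. So $S$ is not free.

Conversely, suppose that no two distinct points are comparable, and let $\mathcal U$ be the span of $S-S$. For every nonzero $\Delta\in\mathcal U$, some $p$ has $I(p,\Delta)>0$. By separation, the nonnegative combinations of the functionals $I(p,\cdot)$ fill the dual space $\mathcal U^*$. This has two consequences.

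- Every affine function on $S$ is the restriction of a member of $\mathcal F$.
- There are finitely many $p_i\in(0,1)$ and $a_i>0$ such that the $I(p_i,\cdot)$ span $\mathcal U^*$, while $\sum_ia_iI(p_i,\alpha)$ equals a constant $\mu$ on $S$. To see this, take a basis of such functionals and express minus its sum as a nonnegative combination.

Draw $M=\lceil e^{N\mu}\rceil$ independent words. Each consists of independent bits, of which $\lfloor a_iN\rfloor$ are Bernoulli$(p_i)$ for each $i$. Let $f_N\in\mathcal F$ be the average equivocation of this ensemble.

On $S$, the information density $T$ of the transmitted word has mean $N\mu+O(1)$ and variance $N\sigma^2(\alpha)+O(1)$, where

$$\sigma^2(\alpha)=\sum_ia_i\Big(\sum_j\alpha_jv_{ij}-I(p_i,\alpha)^2\Big).\tag{6}$$

Here $v_{ij}$ is the second moment of the information density of channel $j$ with input Bernoulli$(p_i)$. Since the $I(p_i,\cdot)$ span $\mathcal U^*$, the function $\sigma^2$ is strictly concave on $S$. So is $\sigma$.

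We claim that

$$\big|f_N-\mathbb E(\ln M-T)_+\big|\le1.\tag{7}$$

Let $T_m$ be the information density of word $m$, and put $\Lambda=M^{-1}\sum_me^{T_m}$. Minus the logarithm of the posterior of the true message is
$$\Xi=\ln M-T+\ln\Lambda\ge0,$$
and $f_N=\mathbb E\,\Xi$. Averaging over the other words with Jensen's inequality gives
$$f_N\le\mathbb E\ln(1+Me^{-T})\le\mathbb E(\ln M-T)_++\ln2.$$
In the other direction, $\Xi\ge(\ln M-T)_+-(-\ln\Lambda)_+$. Given the code, $\Lambda$ is the likelihood ratio of its output law to the ensemble output law. Hence $\mathbb E(-\ln\Lambda)_+\le\mathbb E\Lambda^{-1}\le1$, which proves (7).

The summands of $T$ have uniformly bounded third absolute moments. The central limit theorem thus applies along any convergent sequence of points of $S$, and the bounded variances give uniform integrability. With (7), we obtain
$$f_N/\sqrt N\to\sigma/\sqrt{2\pi}\quad\text{uniformly on }S.$$

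Now fix $\alpha^0$ and $A$ as in Lemma 3. The convex hull of $\{(\alpha,\tau):\alpha\in A,\ \tau\le\sigma(\alpha)\}$ is closed. By strict concavity it does not contain $(\alpha^0,\sigma(\alpha^0))$. Separation gives $w\ge0$ and an affine function $g$ such that $w\sigma+g$ satisfies (5). This function is a uniform limit on $S$ of members of $\mathcal F$, so one of them satisfies (5). ∎

### C. Linear Codes on a Segment

The preceding proof uses biased inputs, which linear codes do not have. We replace the variance (6) by an error exponent. With $t=1/(1+\rho)$, define

$$\Phi_j(\rho)\triangleq\sum_y\Big(\tfrac12p(y|0;j)^t+\tfrac12p(y|1;j)^t\Big)^{1+\rho},\qquad\Phi(\rho,\alpha)\triangleq\sum_j\alpha_j\Phi_j(\rho),$$

where sums are integrals for continuous outputs. The Gallager function of $W_\alpha$ is $E_0=-\ln\Phi$. Its random coding exponent is
$$E_{\rm r}(r,\alpha)=\max_{0\le\rho\le1}\{E_0(\rho,\alpha)-\rho r\}.$$

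*Theorem 3 [Free Segments for Linear Codes]:* Let $S$ be a segment. Suppose that for some $\rho^*\in(0,1)$, the function $\Phi(\rho^*,\cdot)$ is constant on $S$ and $\partial_\rho\Phi(\rho^*,\cdot)$ is not. Then $S$ is free for linear codes. In particular, for $J=2$ the whole simplex is free for linear codes if the two Gallager functions cross in $(0,1)$ with different slopes.

*Proof:* Fix $\alpha^0$ and $A$ as in Lemma 3, and put

$$r=\partial_\rho E_0(\rho^*,\alpha^0),\qquad E^*=E_0(\rho^*,\alpha^0)-\rho^*r.$$

For any other $\alpha\in S$, the function $E_0(\rho,\alpha)-\rho r$ equals $E^*$ at $\rho^*$ and has a nonzero derivative there. Thus $E_{\rm r}(r,\alpha)>E^*$. By compactness there is $\eta>0$ with $E_{\rm r}(r,\cdot)\ge E^*+3\eta$ on $A$. Consequently $E_{\rm r}(r+\eta,\cdot)\ge E^*+2\eta$ on $A$.

Let $f_N\in\mathcal F_{\rm lin}$ be the average equivocation of a uniformly random linear encoder with length $N$ and $\lceil N(r+\eta)/\ln2\rceil$ input bits. By the random coding bound [9, Sections 5.6 and 6.2], the average error probability is at most $2e^{-NE_{\rm r}(r+\eta,\alpha)}$. Fano's inequality and concavity give

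$$\max_Af_N\le e^{-N(E^*+2\eta-o(1))}.\tag{8}$$

At $\alpha^0$ we use the change of measure from the sphere-packing bound. Represent $W_{\alpha^0}$ as a binary symmetric channel (BSC) whose crossover probability $p$ has law $\nu$ and is known to the receiver. At $\rho=\rho^*$ put

$$g=2^{-\rho}\big(p^t+(1-p)^t\big)^{1+\rho},\qquad\tilde p=\frac{p^t}{p^t+(1-p)^t}.$$

Then $\Phi=\int g\,d\nu$. Direct differentiation and substitution give

$$\partial_\rho\ln g=h(\tilde p)-\ln2,\qquad d(\tilde p\|p)=-\ln g-\rho\big(\ln2-h(\tilde p)\big),\tag{9}$$

where $d$ is the binary divergence.

Let $V$ be the channel which draws $p$ from $g\,d\nu/\Phi$, reveals it, and flips the input with probability $\tilde p$. By the first identity in (9), its capacity is $r$. By the second, $D(V(\cdot|x)\|W_{\alpha^0}(\cdot|x))=E^*$ for both inputs.

Take any encoder in the ensemble and its ML decoder for $W_{\alpha^0}$. Its rate is at least $r+\eta$. By the strong converse, its error probability over $V$ is $1-o(1)$, uniformly in the encoder. Data processing for the error event gives
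$$NE^*\ge(1-o(1))\ln\frac1{P_{\rm e}(\alpha^0)}-\ln2.$$
By (1), $f_N(\alpha^0)\ge e^{-N(E^*+o(1))}$. Together with (8), this proves (5) for large $N$. ∎

### D. Linear Codes in Any Dimension

*Theorem 4 [Free Sets of Equal Capacity]:* For every $d\ge1$ there are finitely many BSCs and a $d$-dimensional ball $S$ of assignment vectors such that $C$ is constant on $S$ and $S$ is free for linear codes. There are also $d+1$ MBIOS channels of equal capacity whose whole simplex is free for linear codes.

*Proof:* Fix $\ell>0$. For $0\le j<J$, let channel $j$ be the BSC with crossover probability $1/(1+e^{j\ell})$. Its Bhattacharyya constant is $\gamma_j=1/\cosh(j\ell/2)$. For $\alpha\in\mathbb R^J$ put

$$F_\alpha(\omega)=\sum_j\alpha_j\gamma_j\cos j\omega.$$

If $L$ is the log-likelihood ratio of $W_\alpha$ given input $0$, then $\mathbb E[e^{-L/2}e^{i\omega L/\ell}]=F_\alpha(\omega)$. This transform is multiplicative under repetition, as in density evolution [13].

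The equivocation of the length-$q$ repetition code is $H_q=\mathbb E\ln(1+e^{-(L_1+\dots+L_q)})$. Fourier inversion gives

$$H_q(\alpha)=\frac1\pi\int_0^\pi F_\alpha^q\,\kappa\,d\omega,\qquad\kappa(\omega)=\sum_{k\in\mathbb Z}e^{k\ell/2}\ln(1+e^{-k\ell})\cos k\omega.\tag{10}$$

As $\ell\to\infty$, $\kappa$ tends uniformly to $\ln2$. Fix $\ell$ so that $\kappa>0$.

*A concave direction.* The Hessian of $H_3$ at $\alpha$ is the quadratic form
$$\Delta\mapsto\frac6\pi\int_0^\pi F_\alpha F_\Delta^2\,\kappa\,d\omega.$$
At the vertex $\alpha_1=1$ we have $F_\alpha=\gamma_1\cos\omega$, which is negative on $[2\pi/3,\pi]$. Take $d+4$ linearly independent continuous functions supported in that interval, and approximate them uniformly by cosine polynomials. For large $J$, this gives a subspace $\mathcal U_0\subseteq\mathbb R^J$ of dimension $d+4$ on which the Hessian at the vertex is negative definite.

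Choose $\alpha^*$ with positive entries, close enough to the vertex that two properties hold. The Hessian at $\alpha^*$ is negative definite on $\mathcal U_0$, and $F_{\alpha^*}$ is a strictly increasing function of $\cos\omega$.

*The gradients.* The derivative of $H_q$ at $\alpha^*$ is
$$g_q(\Delta)=\frac q\pi\int_0^\pi F_{\alpha^*}^{q-1}F_\Delta\,\kappa\,d\omega.$$
Since $F_{\alpha^*}$ is injective on $[0,\pi]$, polynomials in it are dense in $C[0,\pi]$. Thus the $g_q$ have no common nonzero null vector. The same is already true of $g_1,\dots,g_{q_0}$ for some $q_0\ge3$.

Choose a $d$-dimensional subspace $\mathcal U\subseteq\mathcal U_0$ on which the four functionals
$$\sum_j\Delta_j,\qquad g_1,\qquad g_3,\qquad\sum_{q\le q_0}g_q$$
vanish. Every nonzero $\Delta\in\mathcal U$ then has $\max_{q\le q_0}g_q(\Delta)>0$.

*The ball.* Let $S$ be the ball of radius $\delta$ about $\alpha^*$ in $\alpha^*+\mathcal U$. For small $\delta$ it lies in the simplex. The capacity $\ln2-H_1$ is constant on it, because $H_1$ is linear.

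Take all derivatives along $\mathcal U$. By compactness and continuity there is $c>0$ such that, for all small $\delta$ and all $\alpha^0\in S$, the convex hull of $\nabla H_1(\alpha^0),\dots,\nabla H_{q_0}(\alpha^0)$ contains the ball of radius $c$ about the origin. Also $\|\nabla H_3(\alpha^0)\|=O(\delta)$. Hence there are weights $w_q\ge0$, with sum $O(\delta)$, for which
$$f=H_3+\sum_{q\le q_0}w_qH_q\in\mathcal F_{\rm lin}$$
is stationary at $\alpha^0$.

For $\delta$ small enough, independently of $\alpha^0$, the Hessian of $f$ is negative definite throughout $S$. So $\alpha^0$ is its unique maximizer, and (5) holds.

For the last assertion, take as component channels the $W_\alpha$ at $d+1$ affinely independent points of $S$. Their mixtures are equivalent to the channels $W_\alpha$ in the convex hull of those points, where (5) still holds. ∎

*Discussion.* Take $d=1$, let $A$ be the two endpoints, and let $B$ be the midpoint. In the second statement defining a free set, $b$ does not depend on $R$. We may therefore let $R$ increase to the common capacity along a diagonal sequence. The resulting linear codes achieve the capacity of both channels, yet have equivocation at least $bn$ when the bits are split evenly at random between them.

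The non-convexity in (10) is related to the examples in [6]. Those use two observations through asymmetric channels, whereas ours uses three observations through symmetric channels.

## V. APPLICATIONS TO SPECIFIC CHANNELS

### A. An Erasure Channel in Parallel with a Binary Symmetric Channel

*Corollary 1:* Let the two channels be the binary erasure channel BEC$(\varepsilon)$ and BSC$(p)$, with $0<\varepsilon<1$ and $0<p<1/2$. The simplex is free if and only if $\varepsilon>h_2(p)$. It is free for linear codes if and only if

$$h_2(p)<\varepsilon<2\sqrt{p(1-p)}.\tag{11}$$

*Proof:* The BEC is more capable than the BSC exactly when $\varepsilon\le h_2(p)$ [14]. The BSC is never more capable here, because its mutual information has finite slope at a deterministic input and that of the BEC does not. Theorem 2 gives the first claim.

If $\varepsilon\ge2\sqrt{p(1-p)}$, then [7, Theorem 1] states that every binary linear code has no larger block error probability on the BSC than on the BEC. So (11) is necessary for linear codes.

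Now assume (11). Put $G(\rho)=(p^t+(1-p)^t)^{1+\rho}$ and
$$e(\rho)=\frac{G(\rho)-1}{2^\rho-1}.$$
The difference between the functions $\Phi_j$ of the BSC and the BEC is $(1-2^{-\rho})(e(\rho)-\varepsilon)$. We have $e(0^+)=h_2(p)$ and $e(1)=2\sqrt{p(1-p)}$, so this difference has a zero in $(0,1)$. By Theorem 3 it suffices to show that $e'>0$ on $(0,1)$. This is a strict form of an extremality property studied in [11].

By (9), $G'=Gh(\tilde p)$. Also $1/G=\tilde p^{\,1+\rho}+(1-\tilde p)^{1+\rho}$. Hence $e'>0$ is equivalent to $u(\tilde p)>0$, where

$$u(x)=h_2(x)-\frac{1-x^{1+\rho}-(1-x)^{1+\rho}}{1-2^{-\rho}}.$$

Here $u(0)=u(\frac12)=u'(\frac12)=0$. For a constant $c>0$,
$$x(1-x)u''(x)=-\frac1{\ln2}+c\big[x^\rho(1-x)+x(1-x)^\rho\big].$$
The bracket is strictly concave and symmetric about $\frac12$, so it increases strictly on $[0,\frac12]$. Thus $u''$ is negative near $0$ and changes sign at most once in $(0,\frac12)$. It must change sign, since otherwise $u$ would be strictly increasing on $[0,\frac12]$.

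On the convex part, $u(\frac12)=u'(\frac12)=0$ gives $u>0$ to the left of $\frac12$. On the concave part, $u(0)=0$ then gives $u>0$ to the right of $0$. ∎

For example, BEC$(0.55)$ and BSC$(0.11)$ satisfy (11), and both capacities exceed one-third of a bit. Every nonempty closed subset of $[0,1]$ is therefore the attainable region of linear codes of rate one-third. This includes the Cantor set. It also includes $\{0,1\}$, for which the codes are reliable over each channel alone and have $P_{\rm e}\to1$ for every proper mixture.

### B. Gaussian Channels and Accumulate-Based Ensembles

*Corollary 2:* Fix three Gaussian channels with distinct SNRs. For all $\rho^*\in(0,1)$ outside a discrete set, every nondegenerate segment of the form $\{\alpha:\Phi(\rho^*,\alpha)=\text{const}\}$ is free for linear codes.

*Proof:* By Theorem 3, it suffices that the vectors $(1,1,1)$, $(\Phi_j(\rho^*))_j$ and $(\Phi_j'(\rho^*))_j$ be linearly independent. Their determinant is the Wronskian of $\Phi_2-\Phi_1$ and $\Phi_3-\Phi_1$, and these functions are analytic for $\rho>0$. If the determinant vanished identically, then $\sum_jc_j\Phi_j\equiv0$ for some $c\ne0$.

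As $t\to0$, however,
$$\Phi_j=e^{-s_j/2}\,\mathbb E\big[\cosh(t\sqrt{s_j}Z)^{1/t}\big]=e^{-s_j/2}\Big(1+\frac{s_jt}2+\frac{3s_j^2t^2}8+O(t^3)\Big).$$
We would obtain $\sum_jc_je^{-s_j/2}s_j^k=0$ for $k=0,1,2$. The Vandermonde determinant is nonzero, so $c=0$, a contradiction. The zeros of the Wronskian are therefore isolated. ∎

*Discussion.* Both phenomena thus occur for Gaussian channels. Theorem 1 applies to the repeat-accumulate and accumulate-repeat-accumulate ensembles of [1]. Any union of inner bounds for one such ensemble, at a fixed $\alpha$, may be replaced by its convex hull in the linear SNR scale. Corollary 2 shows that no such rule in $\alpha$ holds for all linear codes.

Our constructions use long blocks and may have very small exponents, and we do not claim that the ensembles of [1] are non-convex in $\alpha$. Two questions remain open. One is which convex SNR regions occur with a random mapper. The other is an exact criterion, for general channels, for a set to be free for linear codes.
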